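\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Iterative classification of binary data with two overlapping classes: near-optimal risk under monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterative method of Molitor and Needell classifies one-bit data by repeatedly retraining a random hyperplane classifier on its own scores. Their guarantees concern disjoint classes in the plane. We analyze two overlapping classes. We assume that the membership function is increasing in a quantitative sense, which holds for the original formula if an unused label is declared or if its balancing factor is dropped. Suppose the class probability is a nondecreasing function of the starting score. Then, in the population limit, iterating with $L$ levels brings the error within $O(1/L)$ of the Bayes risk. This rate is optimal and needs no margin, smoothness or class balance. We also prove a finite-sample guarantee for a family of distributions in $\RR^n$ that includes centered pairs of spherical Gaussians and monotone single-index models on the sphere. There, one single-level application followed by $O(\log n)$ applications with $O(\varepsilon^{-2})$ levels comes within $\varepsilon$ of the best error available from sign data, using polynomially many measurements and training points. In the population limit, a single application can need at least order $\sqrt n$ levels on the same family. Finally, we show that the $O(1/L)$ guarantee is false for the original formula with exactly two labels.
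\end{abstract}

\section{Introduction}

We study classification when each data point is seen only through the signs of random linear measurements. Needell, Saab and Woolf \cite{NSW} introduced a simple classifier for such binary data, called SCB. It counts the training points of each class in the cells formed by small tuples of hyperplanes and lets the cells vote. Molitor and Needell \cite{MN} proposed an iterative version, ISCB, in which the vote totals become the data for a new application of SCB. They found that this often improves accuracy, and they put the method forward as a tractable model of learning with depth.

The main question raised by their work is what the iteration achieves. The analysis in \cite{MN}, like that in \cite{NSW}, treats one level and two disjoint planar classes, such as point masses, symmetric data or uniform wedges. The data for which the method is intended are high dimensional and have overlapping classes. For such data it is not clear that iteration should help. ISCB minimizes no loss, reweights no examples and never returns to the original features, so information lost at one application is lost for good.

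\subsection{Contribution}

We determine the worst-case error of long runs of ISCB for two classes under a monotonicity assumption on the data. Our positive results need an \emph{admissible} membership function, defined in Subsection~\ref{sec:two}. The formula of \cite{NSW} is admissible when it is run with $G\ge3$ labels, only two of which occur. So is the plain class fraction.

\begin{enumerate}
\item \emph{A distribution-free rate} (Theorem~\ref{thm:main}). Suppose the class probability is a nondecreasing function of the starting score. In the population limit, that is, with unlimited training points and hyperplanes, the excess risk of ISCB with $L$ levels is eventually at most $C/L$. The geometry of the data affects only the number of applications, and does so logarithmically. Both dependences are necessary, and no fixed number of applications has a distribution-free rate (Proposition~\ref{prop:mass}).

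\item \emph{A finite-sample guarantee in high dimension} (Theorem~\ref{thm:axial}). Suppose that, on the sphere in $\RR^n$, one class density increases and the other decreases along a common axis. Use one level in the first application. Then $O(1+\log n/\log L)$ further applications with $L$ of order $\varepsilon^{-2}$ give expected excess risk $O(\varepsilon)$. The numbers of measurements and training points are polynomial in $n/\varepsilon$. In the population limit, order $\log n/\log L$ applications are necessary (Theorem~\ref{thm:depth}).

\item \emph{The role of the assumptions} (Theorem~\ref{thm:fail}). With the original formula, $G=2$ and any $L\ge11$, there are monotone data on which the population excess risk stays at least $1/40$ forever. Declaring one unused label removes this failure. For non-monotone data, no admissible function has a distribution-free rate.
\end{enumerate}

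The proof rests on an expansion inequality, Lemma~\ref{lem:expand}. If the class probability has mean absolute deviation $D$ on a narrow interval of scores, then one application multiplies the width of that interval by at least a constant times $LD$. Iteration therefore magnifies the places where the labels are still unresolved. This extends the two-point calculation of \cite[Section 5.2]{MN} to arbitrary monotone distributions.

Training on earlier predictions goes back to stacking \cite{Wolpert} and underlies deep forests \cite{ZF}, for which see the analyses in \cite{ABS,LHZ}. Deep forests, unlike ISCB, pass the raw features to each layer. Averaging fixed data with weights computed from the previous estimate appears in adaptive weights smoothing \cite{PS} and in the rolling guidance filter \cite{ZSXJ}. Monotone rearrangement has been used to study related filters \cite{GV}. Monotone models can be learned by other means, notably isotonic recalibration \cite{ZE} and the Isotron \cite{KS}, and we do not improve on their sample sizes. What is new is that iteration alone, using only class counts in random cells, approaches the same risk.

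\subsection{Organization}

Section~\ref{sec:alg} describes the algorithms and their population limit. Section~\ref{sec:theory} treats point masses, general monotone data and high-dimensional data, in that order. Section~\ref{sec:lim} contains the remaining lower bounds. Two calculations are deferred to Appendix~\ref{sec:app}.

\section{Classification using binary data}\label{sec:alg}

Let $(X_1,b_1),\dots,(X_p,b_p)$ be independent copies of a pair $(X,b)$, with $X\in\RR^n$ and $b\in\{1,\dots,G\}$. We observe the labels and the vectors $\sign(AX_i)$, where $A\in\RR^{m\times n}$ has independent standard normal entries. The rows of $A$ are the normals of $m$ random hyperplanes.

\subsection{SCB and ISCB}

For each level $\ell=1,\dots,L$, where $L\le m$, SCB draws $m$ independent uniformly random $\ell$-subsets of the hyperplanes. Fix one such tuple, and let $P_{g|t}$ count the training points of class $g$ with sign pattern $t$. The membership of this pattern in class $g$ is
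\begin{equation}\label{eq:member}
\frac{P_{g|t}}{\sum_{j=1}^G P_{j|t}}\cdot\frac{\sum_{j=1}^G|P_{g|t}-P_{j|t}|}{\sum_{j=1}^G P_{j|t}},
\end{equation}
and is zero if the pattern is unobserved. The second factor is the \emph{balancing factor}. The output $\tilde r(x)\in\RR^G$ is the average, over the $Lm$ tuples, of the membership vector of the pattern of $x$. The prediction is the index of its largest coordinate, with ties going to the smallest index.

ISCB applies SCB again to the points $\tilde r(X_i)$, with the same labels and fresh hyperplanes, and repeats. As in \cite{MN}, the later hyperplanes are required to meet the positive orthant. We take their normals to be standard normal vectors conditioned to have coordinates of both signs.

\subsection{Membership functions for two classes}\label{sec:two}

From now on only the labels $1$ and $2$ occur. A cell in which class $1$ has fraction $s$ receives the vector
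\[
r(s)=\big(\rho(s),\rho(1-s)\big),
\]
where we omit the coordinates of unused labels, which are zero. Formula \eqref{eq:member} corresponds to
\[
\rho_G(s)=s\big(|2s-1|+(G-2)s\big),
\]
and dropping the balancing factor gives $\rho(s)=s$.

We call $\rho$ \emph{admissible} if it is Lipschitz, with constant $\Lambda$ say, if $\rho(0)=0$, and if almost everywhere
\[
\rho'(s)\ge1-2s\quad(s<1/2),\qquad \rho'(s)\ge1\quad(s>1/2).
\]
The function $\rho(s)=s$ is admissible. On the two halves of $[0,1]$, the derivative of $\rho_G$ is $1+2(G-4)s$ and $2Gs-1$. Hence $\rho_G$ is admissible exactly when $G\ge3$, with $\Lambda=2G-1$.

Unless stated otherwise, $\rho$ is admissible. The letters $c,C$ denote positive constants that depend only on $\Lambda$ and may change between occurrences, and $\|\cdot\|$ is the $\ell_1$ norm. Integrating the bounds on $\rho'$ gives, for $s\le s'$,
\begin{equation}\label{eq:rho}
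\rho(s)\ge\frac s2,\qquad \rho(s')-\rho(s)\ge\frac{(s'-s)^2}{2},\qquad \rho(s')-\rho(s)\ge\frac{s'-s}{4}\ \text{ if }s\le\frac14 .
\end{equation}
The function $\psi(s)=\rho(s)-\rho(1-s)$ satisfies $\psi(1/2)=0$ and $1\le\psi'\le2\Lambda$. Every average of vectors $r(s)$ has norm in $[1/2,\Lambda]$.

Hyperplanes see a nonzero vector $v$ of the positive quadrant only through its \emph{score}
\[
\vartheta(v)=\tfrac2\pi\arctan(v_1/v_2)\in[0,1].
\]
Let $v,v'$ have norms in $[1/2,\Lambda]$. The sine of the angle between them is $|v_1'v_2-v_1v_2'|/(\|v\|_2\|v'\|_2)$. It follows that $|\vartheta(v')-\vartheta(v)|\le C\|v'-v\|$, and that if $v_1'\ge v_1$ and $v_2'\le v_2$, then
\begin{equation}\label{eq:angle}
\vartheta(v')-\vartheta(v)\asymp v_2(v_1'-v_1)+v_1(v_2-v_2')=v_2'(v_1'-v_1)+v_1'(v_2-v_2').
\end{equation}
Here $\asymp$ means equality up to factors $c$ and $C$. In particular, $\Theta(s)=\vartheta(r(s))$ is a bi-Lipschitz bijection of $[0,1]$. Indeed, $\Theta'(s)\asymp\rho'(s)\rho(1-s)+\rho(s)\rho'(1-s)$. This expression is bounded and symmetric about $1/2$, and for $s<1/2$ it is at least $(1-2s)/4+s/2=1/4$.

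\subsection{The population limit}

Draw $\ell$ uniformly from $\{1,\dots,L\}$ and then draw $\ell$ independent hyperplanes. Write $\E_T$ for the average over these choices. Let $s(x)$ be the conditional probability of class $1$ given that $X$ has the same sign pattern as $x$. A \emph{population application} outputs $\E_T\,r(s(x))$. Lemma~\ref{lem:finite} will compare this limit with the actual algorithm.

After the first application, each hyperplane cuts the score interval $[0,1]$ at a uniform point with probability $\kappa=1/(2-2^{2-G})\in(1/2,1]$, and otherwise misses it. The sign patterns of a tuple correspond to the intervals between its cuts. Starting from any score $\theta_0(x)\in[0,1]$, population ISCB is therefore the recursion
\begin{equation}\label{eq:pop}
R_{k+1}(x)=\E_T\,r(s_k(x)),\qquad \theta_{k+1}(x)=\vartheta(R_{k+1}(x)).
\end{equation}
Here $s_k(x)$ is the probability of class $1$ given that no cut separates $\theta_k(X)$ from $\theta_k(x)$.

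Let $\eta(x)=\Pm(b=1\mid X=x)$, and let $\err^*=\E\min(\eta,1-\eta)$ be the Bayes risk. We write $\err_K$ for the error probability of the prediction from $R_K$. The \emph{excess risk} $\err_K-\err^*$ is the integral of $|2\eta-1|$ over the set where this prediction differs from the Bayes rule.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Binary classification of two point masses}

A small example shows what we can hope for. Take two points of masses $1/4$ and $3/4$, with $\eta=1/2-h$ and $\eta=1/2+h$ respectively. Let $d_k$ be the distance between their scores $\theta_k$. A tuple separates them with probability $P\le Ld_k$, and otherwise both receive $r(1/2+h/2)$. Hence
\[
d_{k+1}\le ChL\,d_k .
\]
At the lighter point, the first coordinate of $R_{k+1}$ minus the second is at least $(1-P)h/2-2\Lambda hP$. This is positive when $Ld_k\le c$. The lighter point is then assigned to class $1$, at an excess risk of $h/2$. If $h$ is a small multiple of $1/L$, then $d_k\to0$. If $h=1/2$, we still have $d_k\le(CL)^kd_0$. This proves the following.

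\begin{proposition}\label{prop:mass}
Let $\rho$ be admissible and $L\ge1$, and consider the recursion \eqref{eq:pop}.
\begin{enumerate}
\item[(a)] For some two-point distribution, $\err_K-\err^*\ge c/L$ for all large $K$.
\item[(b)] For two pure classes of masses $1/4$ and $3/4$, located at scores a distance $\gamma>0$ apart, $\err^*=0$ but $\err_K\ge1/4$ whenever $K\ge1$ and $(CL)^K\gamma\le1$.
\end{enumerate}
\end{proposition}

We next show that, up to constants, no monotone distribution has a larger long-run excess risk than the one in (a).

\subsection{Monotone data}\label{sec:mono}

Throughout this subsection, \emph{$\eta(X)$ is a nondecreasing function of $\theta_0(X)$}. One may always take $X$ to be the score itself. The assumption then says that the score has a monotone likelihood ratio, and $\err^*$ is the least error of any rule based on that score.

With $X'$ an independent copy of $X$, define
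\[
\omega(\gamma)=\E\Big[|\eta(X)-\eta(X')|\,\one\{|\theta_0(X)-\theta_0(X')|<\gamma\}\Big].
\]
This measures the label information hidden below scale $\gamma$. Equal scores have equal values of $\eta$, so $\omega(\gamma)\to0$ as $\gamma\to0$ by dominated convergence.

By the quantile transform, we may regard $\theta_0$ and $\eta$ as nondecreasing functions of a variable $U$ that is uniform on $(0,1)$. Suppose $\theta_k$ is nondecreasing. Then the cells of a tuple are intervals in $(0,1)$, and $s_k(u)$ is the mean of $\eta$ on the cell of $u$. Thus $s_k$ is nondecreasing for every tuple. The first coordinate of $R_{k+1}$ is then nondecreasing and the second is nonincreasing, so $\theta_{k+1}$ is nondecreasing too. A continuity point of $\theta_k$ is almost surely interior to its cell. We discard the countably many points at which some $\theta_k$ is discontinuous.

For an interval $J=(u,u')$, let $\eta_J$ be the mean of $\eta$ on $J$. Define the deviation and the width of $J$ by
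\[
D(J)=\frac1{|J|}\int_J|\eta-\eta_J|\le\frac12,\qquad d_k(J)=\theta_k(u'-)-\theta_k(u+).
\]
We need an elementary quantitative form of Chebyshev's association inequality.

\begin{lemma}\label{lem:cov}
Let $f$ and $q$ be nondecreasing functions of one real random variable, with $f$ integrable and $q$ bounded. Then $\Cov(f,q)\ge\frac14\,\E|f-\E f|\;\E|q-\E q|$.
\end{lemma}

\begin{proof}
Hoeffding's identity \cite{Lehmann} states that $\Cov(f,q)=\iint\Cov(\one\{f>x\},\one\{q>y\})\,dx\,dy$. The two events are nested. If their probabilities are $\alpha(x)$ and $\beta(y)$, the integrand is $\min(\alpha,\beta)-\alpha\beta\ge\alpha(1-\alpha)\beta(1-\beta)$. Moreover,
\[
\E|f-\E f|\le\int\E|\one\{f>x\}-\alpha(x)|\,dx=2\int\alpha(1-\alpha)\,dx,
\]
and likewise for $q$.
\end{proof}

Apply the lemma on $J=(u,u')$ to $\eta$ and the indicator of $(\tau,u')$. If this subinterval has relative length $F$, the covariance is $F(1-F)(\eta_{(\tau,u')}-\eta_{(u,\tau)})$, and the indicator has mean absolute deviation $2F(1-F)$. Therefore
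\begin{equation}\label{eq:split}
\eta_{(\tau,u')}-\eta_{(u,\tau)}\ge D(J)/2\qquad\text{for every }\tau\in J.
\end{equation}
So a cut reveals the deviation of $J$ wherever in $J$ it falls. This is why the distribution of the scores within $J$ plays no role in the next lemma.

\begin{lemma}[Expansion]\label{lem:expand}
There is $c_0\in(0,1/2]$, depending only on $\Lambda$, such that for $L\ge4$, every $k\ge0$ and every interval $J$,
\[
d_{k+1}(J)\ge c_0\,D(J)\min\{1,Ld_k(J)\}.
\]
\end{lemma}

\begin{proof}
By approximating $J=(u,u')$ from inside, we may assume that neither endpoint was discarded. A single hyperplane separates $u$ from $u'$ with probability $q=\kappa d_k(J)$. Put $M=\min\{1,Lq\}$, and let $S$ be the event that the tuple separates them. By concavity in $\ell$,
\[
\Pm(S)=\frac1L\sum_{\ell=1}^L\big(1-(1-q)^\ell\big)\ge\frac{1-(1-q)^L}{2}\ge\frac M4 .
\]
On $S$, choose $\tau\in J$ between the two cells. The mean of $\eta$ on an interval is nondecreasing in both endpoints, so $s_k(u)\le\eta_{(u,\tau)}$ and $s_k(u')\ge\eta_{(\tau,u')}$. By \eqref{eq:split},
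\begin{equation}\label{eq:jump}
s_k(u')-s_k(u)\ge \tfrac12D(J)\,\one_S .
\end{equation}
Let $v=R_{k+1}(u)$ and $v'=R_{k+1}(u')$. Since $\kappa\ge1/2$, it suffices to bound the right side of \eqref{eq:angle} below by $cD(J)M$.

Suppose first that $v_1$ and $v_2'$ both exceed $1/128$. Then so does $v_2\ge v_2'$, and the right side of \eqref{eq:angle} is at least
\[
\tfrac1{128}\,\E_T\big[\psi(s_k(u'))-\psi(s_k(u))\big]\ge cD(J)M .
\]

Suppose next that $v_1\le1/128$, and let $B=\{s_k(u)>1/4\}$. By \eqref{eq:rho}, $\Pm(B)\le8v_1\le1/16$. Deleting a cut that separates $u$ from $u'$ can only extend the cell of $u$ to the right, so it cannot decrease $s_k(u)$. A union bound over the separating hyperplane gives
\[
\Pm(S\cap B\mid\text{level }\ell)\le\ell q\,\Pm(B\mid\text{level }\ell-1)\qquad(\ell\ge2),
\]
and at level $1$ the left side is at most $q$. Hence $\Pm(S\cap B)\le Lq\,\Pm(B)+q/L\le Lq/8$. Since also $\Pm(S\cap B)\le1/16$, we have $\Pm(S\cap B)\le M/8$, and so $\Pm(S\setminus B)\ge M/8$. The last inequality of \eqref{eq:rho} and \eqref{eq:jump} now give $v_1'-v_1\ge D(J)M/64$. As $v_2\ge1/2-v_1\ge1/4$, the first expression in \eqref{eq:angle} is at least $cD(J)M$.

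The remaining case $v_2'\le1/128$ is symmetric. Exchange the classes, reverse the order, and use the second expression in \eqref{eq:angle}.
\end{proof}

For the next two lemmas, fix $\varepsilon,\gamma\in(0,1]$ with
\begin{equation}\label{eq:par}
\varepsilon L\ge c_0^{-2}\quad\text{and}\quad\omega(\gamma)\le\varepsilon^2/L,\qquad\text{and put}\qquad k_0=\frac{2\log(1/\gamma)}{\log(\varepsilon L)} .
\end{equation}
In particular $L\ge4$ and $1/L\le\varepsilon$. We first show that $\eta$ is nearly constant on a typical cell after $k_0$ applications.

\begin{lemma}\label{lem:cells}
For all $k\ge k_0$ and $1\le\ell\le L$, we have $\E\big[\,|s_k(U)-\eta(U)|\;\big|\;\text{level }\ell\,\big]\le2\varepsilon+C/\ell$.
\end{lemma}

\begin{proof}
Suppose $D(J)\ge\varepsilon$ and $d_0(J)\ge\gamma$. Since $c_0\varepsilon L\ge\sqrt{\varepsilon L}\ge2$, Lemma~\ref{lem:expand} and induction give
\[
d_k(J)\ge\min\{c_0D(J),\,(\varepsilon L)^{k/2}\gamma\}.
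\]
For $k\ge k_0$ the minimum is $c_0D(J)$. Thus every interval with $d_0(J)\ge\gamma$ satisfies
\begin{equation}\label{eq:poincare}
D(J)\le\varepsilon+d_k(J)/c_0 .
\end{equation}

For a fixed tuple, $\int|s_k-\eta|=\sum_J|J|D(J)$, where the sum runs over at most $L+1$ cells. Let $\sum'$ denote the sum over cells with $d_0(J)<\gamma$. We have $|J|^2D(J)\le\iint_{J\times J}|\eta(u)-\eta(u')|\,du\,du'$, so $\sum'|J|^2D(J)\le\omega(\gamma)$. By Cauchy--Schwarz and $D(J)\le1/2$,
\[
{\sum}'|J|D(J)\le\sqrt{(L+1)\,\omega(\gamma)/2}\le\varepsilon .
\]
By \eqref{eq:poincare}, the other cells contribute at most $\varepsilon+c_0^{-1}\sum_J|J|d_k(J)$. Here $d_k(J)$ is at most the length of the corresponding interval between cuts. At level $\ell$, the interval containing any fixed score has expected length at most $2\int_0^1(1-\kappa x)^\ell\,dx\le4/\ell$. Averaging over the tuple completes the proof.
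\end{proof}

Averaging Lemma~\ref{lem:cells} over all levels would lose a factor of $\log L$. One further application removes this loss. We also allow the output to be perturbed, which will be needed for finite samples.

\begin{lemma}\label{lem:risk}
Let $K\ge k_0+2$, and let $V\in\RR^2$ be a random vector that is conditionally independent of $b$ given $X$. The prediction given by the larger coordinate of $V$ has excess risk at most $C\big(\varepsilon+\E\|V-R_K(X)\|\big)$.
\end{lemma}

\begin{proof}
Let $H$ be the event $\ell>L/2$, which has probability at least $1/2$. Define
\[
R^H(u)=\E_T[r(s_{K-2}(u))\mid H],\qquad \zeta(u)=\Theta^{-1}\big(\vartheta(R^H(u))\big).
\]
Since $\eta=\Theta^{-1}(\vartheta(r(\eta)))$ and these maps are Lipschitz, Lemma~\ref{lem:cells} gives $\E|\zeta-\eta|\le C\varepsilon$. Each coordinate of $R^H$ is at most twice that of $R_{K-1}$. The same holds for the absolute increments between $u<u'$, because these increments have a fixed sign for all tuples. By \eqref{eq:angle},
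\begin{equation}\label{eq:lip}
|\zeta(u)-\zeta(u')|\le C\,|\theta_{K-1}(u)-\theta_{K-1}(u')| .
\end{equation}

Write $z=\zeta-1/2$, $\xi=\sign z\in\{\pm1\}$, $s=s_{K-1}$ and $\delta=\|V-R_K\|$. Identify class $1$ with $+1$ and class $2$ with $-1$, and let $N$ be the event that the prediction differs from $\xi$. Off $N$, a disagreement with the Bayes rule forces $|\eta-1/2|\le|\eta-\zeta|$. The excess risk is therefore at most
\begin{equation}\label{eq:excess}
2\,\E|\eta-\zeta|+2\,\E\big[|z|\one_N\big].
\end{equation}
Put $W=\xi(s-1/2)$, with positive and negative parts $W_\pm$. Then $\xi\psi(s)\ge W_+-2\Lambda W_-$. On $N$ we have $\xi(V_1-V_2)\le0$, hence $\xi\,\E_T\psi(s)\le\delta$, and so $\E_TW_+\le2\Lambda\E_TW_-+\delta$. Also $|z|\le W_++|s-\zeta|$ for every tuple. Averaging this conditionally on $H$ gives
\[
|z|\one_N\le4\Lambda\,\E_TW_-+2\delta+\E_T\big[|s-\zeta|\mid H\big].
\]
The last term has expectation at most $C\varepsilon$, by Lemma~\ref{lem:cells} and the bound on $\E|\zeta-\eta|$. It remains to show that $\E W_-\le C\varepsilon$.

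Let $\bar z(u)$ be the mean of $z$ on the cell of $u$. Averaging over cells contracts the $L^1$ norm, so $\E W_-\le\E(\xi\bar z)_-+\E|\eta-\zeta|$. Call a cell \emph{mixed} if $\xi$ is not constant on it. The function $(\xi\bar z)_-$ vanishes on the other cells, and its integral over a mixed cell $J$ is at most $\int_J|z|$. Thus
\[
\E(\xi\bar z)_-\le\int_0^1|z(u)|\;\Pm(\text{the cell of $u$ is mixed})\,du .
\]
If the cell of $u$ is mixed, then by \eqref{eq:lip} there is a subinterval of $[0,1]$ with no cut, of length $c|z(u)|$, that has $\theta_{K-1}(u)$ as an endpoint. For $z(u)\ne0$, this has probability at most
\[
\frac2L\sum_{\ell=1}^L\big(1-\kappa c|z(u)|\big)^\ell\le\frac{C}{L|z(u)|}.
\]
Hence $\E(\xi\bar z)_-\le C/L\le C\varepsilon$. Substituting into \eqref{eq:excess} proves the lemma.
\end{proof}

We take $V=R_K(X)$ in Lemma~\ref{lem:risk}. We also have $|\Theta^{-1}(\theta_K)-\eta|\le C\,\E_T|s_{K-1}-\eta|$, to which we apply Lemma~\ref{lem:cells}, averaged over the levels. These two observations give our first theorem.

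\begin{theorem}\label{thm:main}
Consider two classes, an admissible $\rho$ and the population recursion \eqref{eq:pop}. Suppose $\eta(X)$ is a nondecreasing function of $\theta_0(X)$. Let $\varepsilon,\gamma\in(0,1]$ satisfy $\varepsilon L\ge C$ and $\omega(\gamma)\le\varepsilon^2/L$. Then for every
\[
K\ge2+\frac{2\log(1/\gamma)}{\log(\varepsilon L)}
\]
we have
\[
\err_K-\err^*\le C\varepsilon\qquad\text{and}\qquad \E\big|\Theta^{-1}(\theta_K(X))-\eta(X)\big|\le C\Big(\varepsilon+\frac{\log L}{L}\Big).
\]
In particular, for every such distribution and every $L\ge1$,
\[
\limsup_{K\to\infty}\ \err_K-\err^*\le\frac CL .
\]
\end{theorem}

For the last claim, take $\varepsilon=c_0^{-2}/L$ and let $\gamma$ be small enough; if $L<c_0^{-2}$, the claim is trivial. The rate is optimal by Proposition~\ref{prop:mass}(a). The second estimate supports the reading in \cite{MN} of the outputs as class likelihoods, since a fixed, known function of the score approximates the class probability.

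\subsection{Finite-sample bounds for an axial model}\label{sec:axial}

We now turn to the actual algorithm in dimension $n\ge3$. Sign measurements depend only on the direction of a point, so we take $X$ on the unit sphere. Then $\err^*$ is a lower bound for every classifier that uses sign measurements.

We call the distribution \emph{axial} if there is a unit vector $w$ such that
\[
\Pm(X\in dx,\ b=g)=f_g(w\cdot x)\,\sigma(dx),\qquad f_1\text{ nondecreasing},\quad f_2\text{ nonincreasing},
\]
where $\sigma$ is the uniform probability measure on the sphere. The algorithm knows neither $w$ nor the $f_g$. Two standard families are axial.
\begin{itemize}
\item The directions of two spherical Gaussian classes with means $\alpha w$ and $-\beta w$, where $\alpha,\beta\ge0$, with any variances and proportions. Any pair of spherical Gaussians takes this form once the mixture is centered.
\item Single-index models in which $X$ is uniform and $\eta(x)$ is any nondecreasing function of $w\cdot x$. These include affine halfspaces with random label noise and logistic models.
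\end{itemize}

Let the first application use a single level, and let it be followed by $K$ applications with $L$ levels. Denote the actual outputs by $\tilde r_0,\dots,\tilde r_K$ and the population outputs by $R_0,\dots,R_K$, and put $\theta_0=\vartheta(R_0)$. The same training set is used in every application. Appendix~\ref{sec:app} proves the following two lemmas.

\begin{lemma}\label{lem:first}
For every axial distribution with $n\ge3$, $\eta(X)$ is a nondecreasing function of $\theta_0(X)$, and $\omega(\gamma)^2\le Cn\sqrt\gamma$ for all $\gamma>0$.
\end{lemma}

\begin{lemma}\label{lem:finite}
For every two-class distribution and an independent test point $X$,
\[
\E\|\tilde r_K(X)-R_K(X)\|\le(CL)^{K+1}\big(m^{-1/2}+p^{-1/2}\big).
\]
\end{lemma}

Suppose $\varepsilon L\ge c_0^{-2}$, and take $\gamma=cn^{-2}L^{-12}$. Lemma~\ref{lem:first} gives $\omega(\gamma)\le L^{-3}\le\varepsilon^2/L$. So \eqref{eq:par} holds, with $k_0+2\le C\log(nL)/\log(\varepsilon L)$. Lemma~\ref{lem:risk} with $V=\tilde r_K(X)$, followed by Lemma~\ref{lem:finite}, yields the next theorem.

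\begin{theorem}\label{thm:axial}
Let $\rho$ be admissible, and let $(X,b)$ be axial in dimension $n\ge3$. Run ISCB on $p$ training points with $m\ge L$ hyperplanes per application, using one single-level application followed by $K$ applications with $L$ levels. If $\varepsilon\in(0,1]$,
\[
\varepsilon L\ge C\qquad\text{and}\qquad K\ge\frac{C\log(nL)}{\log(\varepsilon L)},
\]
then the prediction $\hat b$ at an independent test point satisfies
\[
\Pm(\hat b\ne b)\le\err^*+C\varepsilon+(CL)^{K+1}\big(m^{-1/2}+p^{-1/2}\big).
\]
The probability is over the training set, the hyperplanes, the tuples and the test point.
\end{theorem}

For example, take $L=\lceil C\varepsilon^{-2}\rceil$, so that $\varepsilon L\ge\sqrt L$. The least permitted $K$ is $O(1+\log n/\log L)$, and for this $K$ we have $(CL)^{K+1}\le(n/\varepsilon)^C$. Polynomially large $m$ and $p$ then give excess risk $O(\varepsilon)$, uniformly over all axial distributions. The number of levels does not depend on $n$.

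\section{Limitations of the method}\label{sec:lim}

\subsection{The number of applications}

We begin with two stability estimates, which are also used in the appendix. They hold for admissible $\rho$ and for $\rho_2$.

First, let $P,P'\in[0,\infty)^2$ be two vectors of class masses, with class $1$ fractions $s,s'$ and membership vectors $r=r(s)$ and $r'=r(s')$. A cell of mass zero may be given any membership vector of norm at most $\Lambda$. Then
\begin{equation}\label{eq:cell}
\max\{\|P\|,\|P'\|\}\cdot\|r-r'\|\le C\|P-P'\| .
\end{equation}
This is immediate if $P$ or $P'$ is zero. Otherwise it follows from the identity $\|P\|(s-s')=(1-s')(P_1-P_1')-s'(P_2-P_2')$ and symmetry.

Second, let $v,v'$ lie in the closed positive quadrant, with $\|v\|\ge1/2$. For a hyperplane of a later application,
\begin{equation}\label{eq:sep}
\Pm(v\text{ and }v'\text{ receive different signs})\le C\|v-v'\| .
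\end{equation}
This is trivial if $v'=0$. Otherwise the sine of the angle between the vectors is at most $\|v-v'\|_2/\|v\|_2$.

Now let $X$ be uniform on the sphere, and let $b=1$ exactly on the cap about $w$ of measure $3/4$. Put $v^*=r(3/4)$. Fix a tuple, and let $t$ be the sign pattern of $X$. Suppose $t'$ is a random pattern that is independent of $b$. The joint laws of $(t,b)$ and $(t',b)$ differ by at most $2\Pm(t\ne t')$ in $\ell_1$, and under the second law every cell has membership $v^*$. Summing \eqref{eq:cell} over the patterns gives
\[
\E\|r(s(X))-v^*\|\le C\,\Pm(t\ne t').
\]

In the first application, let $t'$ be the pattern of a point $X'$ on the same meridian as $X$, with $w\cdot X'$ an independent copy of $w\cdot X$. Then $X'$ is independent of $b$. The expected angle between $X$ and $X'$ is at most $2\,\E|\arcsin(w\cdot X)|\le\pi/\sqrt n$. Hence $\Pm(t\ne t')\le L/\sqrt n$ on average over tuples.

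In each later application, let $t'$ be the pattern of $v^*$. By \eqref{eq:sep}, the expected distance from the output to $v^*$ grows by a factor of at most $CL$. Since $v_1^*-v_2^*\ge1/4$, Markov's inequality shows that after $K$ applications class $2$ is predicted with probability at most $(CL)^K/\sqrt n$. We have proved the following.

\begin{theorem}\label{thm:depth}
Let $\rho$ be admissible or equal to $\rho_2$. For each $n\ge3$ there is an axial distribution with $\err^*=0$ on which $K$ population applications in total, each with at most $L$ levels, have error at least $1/4-(CL)^K/\sqrt n$.
\end{theorem}

To reach error $1/8$ on this distribution, population SCB therefore needs $L\ge c\sqrt n$. Population ISCB needs $K\ge\log(\sqrt n/8)/\log(CL)$, which matches the growth in $n$ in Theorem~\ref{thm:axial}.

\subsection{Loss of information}

If two points receive the same score, no later hyperplane separates them. We show that this can happen to points with opposite Bayes labels if either assumption of Theorem~\ref{thm:main} is removed.

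\paragraph{The original formula with two labels.}
Let $G=2$ and $\rho=\rho_2$, so that $\kappa=1$. Take points $x_1,x_2,x_3$ with scores $0,\ d,\ d+\frac12$, masses $\frac25,\frac1{10},\frac12$, and values of $2\eta-1$ equal to $-\frac1{16},\frac14,1$. These data are monotone.

Write $\mu=2s-1$ for a cell. The coordinates of $r(s)$ have sum $|\mu|$ and difference $\mu|\mu|$. The new score of a point is therefore determined by
\[
\Phi=\frac{\E_T\,|\mu|(\mu-1/2)}{\E_T|\mu|}.
\]
The cells that can contain $x_1$ or $x_2$ contribute as follows.
\[
\begin{array}{c|ccccc}
\text{cell}&\{x_1\}&\{x_2\}&\{x_1,x_2\}&\{x_2,x_3\}&\{x_1,x_2,x_3\}\\\hline
\mu&-1/16&1/4&0&7/8&1/2\\
256\,|\mu|(\mu-1/2)&-9&-16&0&84&0
\end{array}
\]
Let $q$ be the probability that the first gap is cut, and $q'$ the probability that it is cut while the second gap is not. For fixed $L$, as $d\to0$,
\[
q=\frac{L+1}{2}\,d+O(d^2),\qquad q'=\frac dL\sum_{\ell=1}^L\ell\,2^{1-\ell}+O(d^2)\le\frac{4d}{L}+O(d^2).
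\]
The denominators of $\Phi(x_1)$ and $\Phi(x_2)$ are both $a+O(d)$, for the same $a>0$. Hence
\[
\Phi(x_2)-\Phi(x_1)=\frac{84q'-16(q-q')+9q}{256\,a}+O(d^2)=\frac{100q'-7q}{256\,a}+O(d^2).
\]
If $L\ge11$, then $400/L<7(L+1)/2$, so this difference is negative for small $d$. At $d=1/2$ the cell $\{x_1,x_2,x_3\}$ never occurs, and so $\Phi(x_1)<-1/2<\Phi(x_2)$. By continuity, $x_1$ and $x_2$ receive the same score for some $d\in(0,1/2)$. Their Bayes labels differ, and an error on either one costs $1/40$.

\paragraph{Non-monotone data.}
Let $\rho$ be admissible. Take points $x_1,\dots,x_4$ with labels $1,2,2,1$, masses $\frac18,\frac38,\frac14,\frac14$, and scores $0,\lambda,\frac12,\frac12+d$. The new scores are continuous in $\lambda,d\in[0,1/2]$.

If $\lambda=d=0$, a tuple that separates $x_1$ from $x_3$ gives them the fractions $1/4$ and $1/2$. Thus $\theta_1(x_1)<\theta_1(x_3)$. Fix a small $d>0$ for which this still holds at $\lambda=0$. At $\lambda=1/2$, a separating tuple gives $x_1$ the fraction $1$ and $x_3$ a smaller one, so the inequality is reversed. The two scores therefore agree for some $\lambda\in(0,1/2)$. From then on, one of these two points is always misclassified.

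We record both examples.

\begin{theorem}\label{thm:fail}
Consider the population recursion \eqref{eq:pop}.
\begin{enumerate}
\item[(a)] Let $G=2$ and $\rho=\rho_2$. For every $L\ge11$ there is a three-point distribution, with $\eta$ increasing in $\theta_0$, such that $\err_K-\err^*\ge1/40$ for all $K\ge1$.
\item[(b)] Let $\rho$ be admissible. For every $L\ge1$ there is a four-point distribution, with distinct starting scores and $\err^*=0$, such that $\err_K\ge1/8$ for all $K\ge1$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

For two classes with a monotone class probability and an admissible membership function, the two parameters of population ISCB have separate roles. The number of levels sets the worst-case long-run excess risk, which is of order $1/L$. The number of applications pays for the geometry of the data, at a logarithmic price. For axial distributions this gives a polynomial finite-sample guarantee in which the number of levels is independent of the dimension. The analysis also suggests a small change for two-class problems, namely to declare an unused label or to drop the balancing factor.

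We have not treated three or more occupied classes. Our finite-sample bound also grows exponentially in $K$, which is harmless at logarithmic depth but says nothing about much longer runs on a fixed training set. Both questions are left for future work.

\appendix
\section{Detailed calculations for Subsection~\ref{sec:axial}}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:first}}

Let $\pi_g=\Pm(b=g)$ and $\Delta=\E|\eta(X)-\pi_1|$. The triangle inequality gives $\omega(\gamma)\le2\Delta$. If $\Delta=0$, then $\eta$ is constant and there is nothing to prove. So let $\Delta>0$. Then the density of $X$ is positive near both poles, and every hemisphere has positive mass.

\emph{One hyperplane.} For a unit vector $a$, let $s(a)=\Pm(b=1\mid a\cdot X>0)$. Suppose $a\cdot w\ge0$. The function $f=\pi_2f_1-\pi_1f_2$ is nondecreasing, with $\int f\,d\sigma=0$ and $\int|f|\,d\sigma=\Delta$.

Let $q(y)=\sigma(a\cdot x>0\mid w\cdot x=y)$. Write $x=yw+\sqrt{1-y^2}\,e$, with $e$ uniform on the unit sphere of $w^\perp$. The condition $a\cdot x>0$ becomes $a\cdot e>-(a\cdot w)y/\sqrt{1-y^2}$, so $q$ is nondecreasing. It has mean $1/2$, and
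\[
\int|q-\tfrac12|\,d\sigma\ge\frac12\int\sign(a\cdot x)\sign(w\cdot x)\,d\sigma=\frac{\arcsin(a\cdot w)}{\pi}\ge\frac{a\cdot w}{\pi}.
\]
By Lemma~\ref{lem:cov},
\[
\Cov\big(\one\{b=1\},\one\{a\cdot X>0\}\big)=\int fq\,d\sigma\ge\frac{\Delta\,(a\cdot w)}{4\pi}.
\]
The left side equals $F(1-F)(s(a)-s(-a))$, where $F=\Pm(a\cdot X>0)$. Hence
\begin{equation}\label{eq:hemi}
s(a)-s(-a)\ge\Delta\,(a\cdot w)/\pi .
\end{equation}

\emph{Averaging over hyperplanes.} By rotational symmetry, $R_0(x)$ depends only on $w\cdot x$. Take $x=w\sin\varphi+e\cos\varphi$ and $x'=w\sin\varphi'+e\cos\varphi'$, with $-\pi/2<\varphi'<\varphi<\pi/2$, and let $y>y'$ be their inner products with $w$. Since
\[
w\sin(\varphi-\varphi')=x\cos\varphi'-x'\cos\varphi,
\]
the inequalities $a\cdot x>0>a\cdot x'$ imply $a\cdot w>0$. Let $s_x$ and $s_{x'}$ be the class $1$ fractions of the sides of $a^\perp$ that contain $x$ and $x'$. By \eqref{eq:hemi}, for almost every $a$,
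\[
s_x-s_{x'}\ge\frac{\Delta}{2\pi}\,(a\cdot w)\big(\sign(a\cdot x)-\sign(a\cdot x')\big)\ge0 .
\]
For uniform $a$, we have $\E[(a\cdot w)\sign(a\cdot x)]=(w\cdot x)\,\E|a_1|$ and $\E|a_1|\ge c/\sqrt n$. Thus $\E(s_x-s_{x'})\ge c\Delta(y-y')/\sqrt n$. By \eqref{eq:rho} and Jensen's inequality, moving from $x'$ to $x$ raises the first coordinate of $R_0$, and lowers the second, by at least $\frac12(\E(s_x-s_{x'}))^2$. Now \eqref{eq:angle} gives
\begin{equation}\label{eq:modulus}
\theta_0(x)-\theta_0(x')\ge c\,\Delta^2(y-y')^2/n .
\end{equation}
So $\theta_0$ is strictly increasing in $w\cdot x$. Since $\eta=f_1/(f_1+f_2)$ is nondecreasing in $w\cdot x$, the first claim follows.

\emph{The bound on $\omega$.} Let $(X',b')$ be an independent copy of $(X,b)$, and put $Y=w\cdot X$ and $Y'=w\cdot X'$. By \eqref{eq:modulus}, scores that differ by less than $\gamma$ force $|Y-Y'|\le\tau$, where $\tau=C\sqrt{n\gamma}/\Delta$. Since $|\eta-\eta'|\le\eta(1-\eta')+\eta'(1-\eta)$,
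\[
\omega(\gamma)\le2\,\Pm\big(b=1,\ b'=2,\ |Y-Y'|\le\tau\big).
\]
For $n\ge3$, the density of $w\cdot x$ under $\sigma$ is at most $\sqrt n/2$. Suppose $\tau\sqrt n\le1/2$. Then $\sigma(w\cdot x>\tau)\ge1/4$, so monotonicity gives $f_1\le4$ on $(-1,\tau]$. Similarly $f_2\le2$ on $[0,1)$.

If $|Y-Y'|\le\tau$, then $Y\le\tau$ or $Y'\ge0$. In each case we condition on the other point and integrate over a band of $\sigma$-measure at most $\tau\sqrt n$. This gives $\omega(\gamma)\le2(4+2)\tau\sqrt n$. The same bound is trivial when $\tau\sqrt n>1/2$. Multiplying it by $\omega(\gamma)\le2\Delta$ gives $\omega(\gamma)^2\le Cn\sqrt\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:finite}}

Let $e_k$ be the larger of $\E\|\tilde r_k(X_1)-R_k(X_1)\|$ and $\E\|\tilde r_k(X)-R_k(X)\|$. By exchangeability, the first quantity is the same for all training points.

Fix a tuple of $\ell$ hyperplanes in the application that produces $\tilde r_{k+1}$. Let $t(x)$ and $\hat t(x)$ be the sign patterns of $R_k(x)$ and $\tilde r_k(x)$. The new hyperplanes are independent of these vectors. By \eqref{eq:sep}, the two patterns differ with probability at most $C\ell e_k$, both at a training point and at the test point.

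For a pattern $t$, let $P_t\in[0,1]^2$ list the probabilities of $\{t(X)=t,\ b=g\}$ given the hyperplanes. Let $\hat P_t$ list the fractions of training points with $\hat t(X_i)=t$ and $b_i=g$. Denote the corresponding membership vectors by $r_t$ and $\hat r_t$, with value zero on empty cells. Put $Z=\sum_t\|\hat P_t-P_t\|$.

The function $R_k$ is deterministic. Given the hyperplanes, the pairs $(t(X_i),b_i)$ are therefore independent and identically distributed, with at most $2(\ell+1)$ possible values. By Cauchy--Schwarz, their empirical law is within $\sqrt{2(\ell+1)/p}$ of $(P_t)_t$ in expected $\ell_1$ distance. Each index with $\hat t(X_i)\ne t(X_i)$ changes the empirical law by at most $2/p$. Hence
\[
\E Z\le C\ell\,(e_k+p^{-1/2}).
\]

We now compare the actual contribution $\hat r_{\hat t(x)}$ of the tuple with its population contribution $r_{t(x)}$. For the training points, \eqref{eq:cell} gives
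\[
\frac1p\sum_{i=1}^p\|\hat r_{\hat t(X_i)}-r_{\hat t(X_i)}\|=\sum_t\|\hat P_t\|\,\|\hat r_t-r_t\|\le CZ .
\]
For the test point, conditionally on everything else, it gives
\[
\E_X\|\hat r_{t(X)}-r_{t(X)}\|=\sum_t\|P_t\|\,\|\hat r_t-r_t\|\le CZ .
\]
In either case, exchanging $t(x)$ and $\hat t(x)$ costs at most $C\,\one\{t(x)\ne\hat t(x)\}$. Therefore
\[
\E\|\hat r_{\hat t(x)}-r_{t(x)}\|\le CL\,(e_k+p^{-1/2})\qquad\text{for }x=X_1\text{ and for }x=X,
\]
and the same bound holds for the average over all $Lm$ tuples.

It remains to compare the average of the population contributions with its mean $R_{k+1}(x)$. Fix $x$ and a level $\ell$. The $m$ contributions are bounded, and their means do not depend on which subsets were selected. Contributions from disjoint subsets are independent, and two random $\ell$-subsets intersect with probability at most $\ell^2/m$. Each coordinate of their average thus has variance at most $C\ell^2/m$. Averaging over the levels gives an expected error of at most $CL/\sqrt m$. Altogether,
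\[
e_{k+1}\le CL\,\big(e_k+m^{-1/2}+p^{-1/2}\big).
\]
For the first application, the same argument applies with $\ell=1$ and $\hat t=t$, and gives $e_0\le C(m^{-1/2}+p^{-1/2})$. The lemma follows by induction. \qed

\end{document}
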